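# The limits of proximal determination in geodesically complete Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, the distances from the proximal points to a base point $x_0$ of the domain determine a proper lower semicontinuous convex function up to a constant. We construct a geodesically complete Hadamard space where this fails for Lipschitz functions, and we find the exact size of the failure. In every geodesically complete Hadamard space, two functions that vanish at $x_0$ and have the same proximal distances satisfy $g-f\le-\inf f$. Our example shows that no smaller multiple of $-\inf f$ can be used. The error disappears on finite-dimensional Hadamard manifolds and, for functions that are Lipschitz on bounded subsets of their domains, in proper geodesically complete Hadamard spaces.

## 1. Introduction

Let $(X,d)$ be a Hadamard space, that is, a complete CAT(0) space, and let $\Gamma_0(X)$ be the class of proper, convex, lower semicontinuous functions on $X$. The proximal mapping of $f\in\Gamma_0(X)$ is defined through the distance alone. Hence the following result of Vilches [11, Theorem 3.1 and Proposition 4.1], which strengthens a theorem of Moreau [8], can be stated in any such space.

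**Theorem 1.1 (Vilches).** *Let $X$ be a Hilbert space, $f,g\in\Gamma_0(X)$ and $x_0\in\operatorname{dom}f\cap\operatorname{dom}g$. If*
$$d(\operatorname{prox}_f(x),x_0)\le d(\operatorname{prox}_g(x),x_0)\quad\text{for all }x\in X,\tag{1.1}$$
*then $g-g(x_0)\le f-f(x_0)$. In particular, equality in (1.1) forces $f-g$ to be constant.*

The proof in [11] uses conjugation to write $\operatorname{prox}_f-x_0$ as the gradient of a convex function bounded from below. It then applies the comparison of convex functions through their slopes [9], which has its origin in [2]. Slope determination has since been extended to Banach spaces [10], to metric spaces [5, 6] and to some functions unbounded from below [7], and it has been made quantitative [4]. However, the reduction to slopes relies on the linear structure, and we know of no earlier version of Theorem 1.1 in curved spaces.

In this paper, we determine how much of Theorem 1.1 holds in the class of geodesically complete Hadamard spaces. In all these spaces, (1.1) implies
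$$g-g(x_0)\le f-\inf f$$
(Theorem 3.1). This is weaker than the Hilbert estimate by $f(x_0)-\inf f$. Our main result is that **this loss is optimal, even when equality holds in (1.1) and both functions are Lipschitz** (Theorem 4.1). The space is a Euclidean quarter disc with a ray attached at each boundary point. On the quarter disc, the two functions are nearly linear, with nearly orthogonal gradients. In contrast, there is no loss on finite-dimensional Hadamard manifolds, nor in proper geodesically complete Hadamard spaces when $g$ is Lipschitz on bounded subsets of its domain (Theorem 3.2).

Section 2 collects the tools. Section 3 proves the comparison principles. There we multiply one function by a factor close to one and run a discrete descent, an idea borrowed from [5, 6]. Section 4 deals with determination and contains the example.

## 2. Preliminaries

A Hadamard space is *geodesically complete* if every nonconstant geodesic segment extends to a line, and *proper* if its closed balls are compact. Given the base point $x_0$, we write $|p|=d(p,x_0)$ and $B_r=\{p:|p|\le r\}$.

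We use the following facts from [3, Chapters II.1 and II.3]. For a fixed vertex $p$, the angle $\angle_p(x,y)$ is continuous in $x,y\neq p$, and
$$d(x,y)^2\ge d(p,x)^2+d(p,y)^2-2d(p,x)d(p,y)\cos\angle_p(x,y).\tag{2.1}$$
If $\gamma$ is the unit speed geodesic from $p$ to $y$, then convexity and the first variation formula give
$$\frac{d(x,\gamma(t))^2-d(x,p)^2}{t}\ \downarrow\ -2d(p,x)\cos\angle_p(x,y)\quad\text{as }t\downarrow0,\tag{2.2}$$
where the limit is $0$ if $x=p$.

For $g\in\Gamma_0(X)$ and $\tau>0$, the Moreau envelope is
$$g_\tau(x)=\min_{y\in X}\Big\{g(y)+\frac1{2\tau}d(x,y)^2\Big\},$$
and the unique minimizer is $\operatorname{prox}_{\tau g}(x)$. The function $g_\tau$ is finite and convex, and $g_\tau\uparrow g$ as $\tau\downarrow0$. The map $\operatorname{prox}_{\tau g}$ is nonexpansive, its fixed points are the minimizers of $g$, and $\operatorname{prox}_{\tau g}(q)\to q$ as $\tau\downarrow0$ for $q\in\operatorname{dom}g$. Writing $\hat q=\operatorname{prox}_{\tau g}(q)$, one has
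$$g(y)+\frac1{2\tau}d(q,y)^2\ge g_\tau(q)+\frac1{2\tau}d(\hat q,y)^2\quad\text{for all }y\in X.\tag{2.3}$$
See [1] for these facts.

Geodesic completeness enters through the following converse of the classical resolvent identity.

**Proposition 2.1.** *Let $X$ be a geodesically complete Hadamard space, $g\in\Gamma_0(X)$, $0<\tau<1$ and $q\in X$. There is $x\in X$ such that $d(x,q)\le d(q,\hat q)/\tau$, $\operatorname{prox}_g(x)=\hat q$, and $q$ minimizes $(1-\tau)g_\tau+\frac12d(x,\cdot)^2$.*

*Proof.* If $\hat q=q$, take $x=q$. Otherwise, extend $[\hat q,q]$ beyond $q$ to a point $x$ with $d(\hat q,x)=d(\hat q,q)/\tau$. The minimality of $\hat q$, the convexity of $g$ and (2.2) give, for $y\ne\hat q$,
$$g(y)-g(\hat q)\ge\tfrac1\tau d(\hat q,q)d(\hat q,y)\cos\angle_{\hat q}(q,y)=d(\hat q,x)d(\hat q,y)\cos\angle_{\hat q}(x,y).$$
By (2.1), $\hat q=\operatorname{prox}_g(x)$. Since $d(x,y)^2\le d(x,z)^2/(1-\tau)+d(z,y)^2/\tau$ for all $y,z$, we also have
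$$g_\tau(z)+\frac{d(x,z)^2}{2(1-\tau)}\ge g_1(x),$$
with equality at $z=q$. ∎

We also record an exchange inequality. Let $f\in\Gamma_0(X)$, let $G$ be finite on $\operatorname{dom}f$, and suppose that $q$ minimizes $\Phi=G+\frac12d(x,\cdot)^2$. Since $G-f=\Phi-\big(f+\frac12d(x,\cdot)^2\big)$, the point $p'=\operatorname{prox}_f(x)$ satisfies
$$(G-f)(p')\ge(G-f)(p)-\big(\Phi(p)-\Phi(q)\big)\quad\text{for all }p\in\operatorname{dom}f.\tag{2.4}$$
If $p=\gamma(0)$ and $q=\gamma(t)$ for a geodesic $\gamma$ defined on $[0,2t]$, then the minimality of $q$ gives
$$\Phi(p)-\Phi(q)\le\Delta_t\Phi:=\Phi(\gamma(0))-2\Phi(\gamma(t))+\Phi(\gamma(2t)).\tag{2.5}$$

## 3. Comparison principles

The first principle requires no compactness.

**Theorem 3.1.** *Let $X$ be a geodesically complete Hadamard space, $f,g\in\Gamma_0(X)$ and $x_0\in\operatorname{dom}f\cap\operatorname{dom}g$. If (1.1) holds, then*
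$$g(p)-g(x_0)\le f(p)-\inf_{B_{|p|}}f\le f(p)-\inf_Xf\quad\text{for all }p\in\operatorname{dom}f.$$

*Proof.* Assume $g(x_0)=0$, fix $0<\tau<1$ and set $W=(1-\tau)g_\tau-f$. Given $q\in X$, take $x$ from Proposition 2.1 and put $p'=\operatorname{prox}_f(x)$. By (1.1), and by (2.3) with $y=x_0$,
$$|p'|^2\le|\hat q|^2\le|q|^2-2\tau g_\tau(q).\tag{3.1}$$

Let $\eta>0$ and $p\in\operatorname{dom}f$. If $g_\tau(p)>\eta$, choose $q=p$. Then (2.4) and (3.1) give a point $p'\in\operatorname{dom}f$ with $W(p')\ge W(p)$ and $|p'|^2\le|p|^2-2\tau\eta$. This step can be repeated only finitely many times. We therefore reach $p^*\in B_{|p|}$ with $W(p^*)\ge W(p)$ and $g_\tau(p^*)\le\eta$, so that $W(p)\le\eta-f(p^*)$. Since $\eta$ is arbitrary,
$$W(p)\le-\inf_{B_{|p|}}f.\tag{3.2}$$
It remains to let $\tau\downarrow0$. ∎

Geodesic completeness cannot be omitted. On $X=[0,1]$ with $x_0=0$, the functions $f(x)=x$ and $g(x)=2x$ both have proximal mapping identically zero.

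The next result gives two settings in which the Hilbert estimate is recovered.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, including (1.1), assume that either*

*(a) $X$ is proper and $g$ is Lipschitz on bounded subsets of $\operatorname{dom}g$, or*

*(b) $X$ is a finite-dimensional Hadamard manifold.*

*Then $g-g(x_0)\le f-f(x_0)$.*

*Proof.* Assume $f(x_0)=g(x_0)=0$. Fix $p_0\in\operatorname{dom}f$ with $R=|p_0|>0$. Since balls are compact, $f$ is bounded from below on them, and Theorem 3.1 gives $\operatorname{dom}f\subset\operatorname{dom}g$.

(a) Suppose that $(g-f)(p_0)>\eta R$ for some $\eta>0$. The set $B_R\cap\operatorname{dom}g$ is compact. On it, the upper semicontinuous function $g-f-\eta|\cdot|$ attains a positive maximum at some $p\ne x_0$. Let $\gamma$ be the unit speed geodesic from $p$ to $x_0$, and let $q=\gamma(t)$ with $0<2t<|p|$.

Let $\Lambda$ be a Lipschitz constant of $g$ on $B_{R+1}\cap\operatorname{dom}g$. For small $\tau$, (2.3) with $y=q$ gives $d(q,\hat q)\le\Lambda\tau$. Thus the points provided by Proposition 2.1 have a cluster point $x\in B_{R+\Lambda}$ as $\tau\downarrow0$, and $\operatorname{prox}_g(x)=q$. By (1.1), $|\operatorname{prox}_f(x)|\le|p|-t$. The maximality of $p$, together with (2.4) and (2.5) for $G=g$, yields
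$$\eta t\le\Delta_tg+\tfrac12\sup_{x\in B_{R+\Lambda}}\Delta_t\,d(x,\cdot)^2.\tag{3.3}$$
The first term is $o(t)$, because $g\circ\gamma$ has a finite right derivative at $0$. By Dini's theorem, (2.2) holds uniformly for $x\in B_{R+\Lambda}$, so the second term is also $o(t)$. This is a contradiction.

(b) Fix $0<\eta<R$. Below, $C$ denotes constants depending only on $X,x_0,g,R,\eta$, and $\tau\le\frac12$ is small in terms of these data. We use three estimates.

First, $g_\tau\ge g_1\ge-C$ on $B_R$. Second, since $g_1(q)\le g_\tau(q)-\frac{1-\tau}{2\tau}d(q,\hat q)^2$,
$$d(q,\hat q)^2\le C\tau\quad\text{if }q\in B_R\text{ and }g_\tau(q)\le1.\tag{3.4}$$
Third, the curvature is bounded on $B_{R+2}$. Hessian comparison along the final piece of $[x,y]$ of length $\min\{1,d(x,y)\}$ therefore gives
$$\operatorname{Hess}\,d(x,\cdot)^2(y)\le C(1+d(x,y))\quad\text{for all }x\in X,\ y\in B_{R+1}.\tag{3.5}$$

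Let $W=(1-\tau)g_\tau-f$. We claim that for every $p\in\operatorname{dom}f$ with $\eta\le|p|\le R$ there is $p'\in\operatorname{dom}f$ with
$$|p'|^2\le|p|^2-2\tau\quad\text{and}\quad W(p')-\eta|p'|\ge W(p)-\eta|p|.\tag{3.6}$$
If $|\hat p|^2\le|p|^2-2\tau$, this follows from (2.4) and (3.1) with $q=p$.

Otherwise, $g_\tau(p)<1$ by (3.1). Let $\gamma$ be the unit speed geodesic from $p$ to $x_0$, and let $v=g_\tau\circ\gamma$. This function is convex and $v(|p|)\le0$, so $v\le1$. Since $\nabla g_\tau(p)=-\tau^{-1}\exp_p^{-1}\hat p$, Taylor's formula with (3.4) and (3.5) gives
$$|p|^2-2\tau<|\hat p|^2\le|p|^2+2\tau|p|v'(0)+C\tau.$$
Hence $v'(0)\ge-C$. The nondecreasing quotient $S(t)=(v(t)-v(0))/t$ also satisfies $S(|p|)\le C$, so it takes values in $[-C,C]$. Fix an integer $n\ge16C/\eta$. For some $t=2^j\tau^{3/4}$ with $0\le j<n$, we have $S(2t)-S(t)\le\eta/8$, that is, $\Delta_tg_\tau\le\eta t/4$.

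Apply Proposition 2.1 at $q=\gamma(t)$ and put $p'=\operatorname{prox}_f(x)$. By (3.4), $d(x,q)\le C\tau^{-1/2}$. Then (2.4), (2.5) and (3.5) give
$$W(p)-W(p')\le\eta t/4+C\tau^{-1/2}t^2\le\eta t/2.$$
Moreover, by (3.1),
$$|p'|^2\le(|p|-t)^2+C\tau\le(|p|-t/2)^2\le|p|^2-2\tau.$$
This proves (3.6).

Starting from $p_0$, finitely many applications of (3.6) lead to a point of $B_\eta$. By (3.2), $W(p_0)\le\eta R-\inf_{B_\eta}f$. Let $\tau\downarrow0$ and then $\eta\downarrow0$. The lower semicontinuity of $f$ gives $g(p_0)\le f(p_0)$. ∎

## 4. Determination of convex functions and its failure

We now consider the equality
$$d(\operatorname{prox}_f(x),x_0)=d(\operatorname{prox}_g(x),x_0)\quad\text{for all }x\in X.\tag{4.1}$$

**Corollary 4.1.** *Let $X$ be a geodesically complete Hadamard space, and let $f,g\in\Gamma_0(X)$ satisfy (4.1) and $f(x_0)=g(x_0)=0$. Then*
$$g\le f-\inf f\quad\text{and}\quad f\le g-\inf g.\tag{4.2}$$
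*Moreover, $f=g$ in each of the following cases:*

*(i) $x_0$ minimizes $f$;*

*(ii) $X$ is proper and $f,g$ are Lipschitz on bounded subsets of their domains;*

*(iii) $X$ is a finite-dimensional Hadamard manifold.*

*Proof.* Apply Theorems 3.1 and 3.2 in both directions. In case (i), (4.1) at $x=x_0$ shows that $x_0$ also minimizes $g$. ∎

Our main result shows that both inequalities in (4.2) can be almost attained by a single pair.

**Theorem 4.1.** *There are a geodesically complete Hadamard space $X$ and a point $x_0\in X$ with the following property. For every $\varepsilon\in(0,1)$ there exist Lipschitz convex functions $f,g\colon X\to\mathbb R$ that satisfy (4.1), $f(x_0)=g(x_0)=0$, $\min f=\min g<0$, and*
$$\sup(g-f)=\sup(f-g)\ge(1-\varepsilon)\,|\min f|.$$

We first describe the space. For $R>0$, let
$$Y_R=\{p\in\mathbb R^2:p_1,p_2\ge0,\ \|p\|\le R\},\qquad X_R=(Y_R\times\{0\})\cup(\partial Y_R\times[0,\infty)).$$
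The distance between $(b,\ell)$ and $(b',\ell')$ is $\ell+\|b-b'\|+\ell'$ if $b\ne b'$, and $|\ell-\ell'|$ otherwise. We identify $Y_R$ with $Y_R\times\{0\}$ and take the corner as $x_0$.

This space is complete. Each triangle lies in the union of $Y_R$ and at most three rays, so $X_R$ is CAT(0) by the gluing theorem [3, II.11.1]. It is geodesically complete: a geodesic arriving at $\partial Y_R$ from $Y_R$ continues up a ray, and one descending a ray continues along any chord.

**Proposition 4.1.** *Let $\varphi\in C^1(Y_R)$ be convex, with $\partial_1\varphi<0$, $\partial_2\varphi<0$ and $2R<\|\nabla\varphi\|\le2$. Then $f(b,\ell)=\varphi(b)+2\ell$ is convex and Lipschitz on $X_R$. Let $x=(b,\ell)\in X_R$.*

*(i) If $\ell\ge2$, then $\operatorname{prox}_f(x)=(b,\ell-2)$. If $\ell<2$, then $\operatorname{prox}_f(x)\in Y_R$.*

*(ii) Let $\ell<2$, $p\in Y_R$ and $\|p\|<R$. Then $p=\operatorname{prox}_f(x)$ if and only if one of the following holds:*
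$$p=b\quad\text{and}\quad\ell\ge\|\nabla\varphi(b)\|,\tag{4.3}$$
$$p\ne b\quad\text{and}\quad-\nabla\varphi(p)=(\ell+\|p-b\|)\frac{p-b}{\|p-b\|}.\tag{4.4}$$
*In both cases $b$ lies on a coordinate axis. In case (4.4), $p$ is interior to $Y_R$ and determines $x$.*

*Proof.* Along a unit speed geodesic, the slope of $f$ is $-2$ while descending a ray, nondecreasing within $[-2,2]$ in $Y_R$, and $2$ while ascending a ray. Hence $f$ is convex and $2$-Lipschitz.

It follows that $f+\frac12d(x,\cdot)^2\ge f(x)-2$, with equality at $(b,\ell-2)$ when $\ell\ge2$. When $\ell<2$, this objective increases up every ray, so $\operatorname{prox}_f(x)$ minimizes the convex function $\varphi+\frac12(\ell+\|\cdot-b\|)^2$ over $Y_R$.

If $p=b$, the direction $-\nabla\varphi(b)$ is feasible, so optimality is equivalent to (4.3). If $p\ne b$ and $p_i=0$, the $i$-th partial derivative of the objective is negative, so $p$ is not optimal. At interior points $p\ne b$, optimality is equivalent to (4.4).

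Both (4.3) and (4.4) imply $\ell>0$ and $\|b\|\le\|p\|<R$, so $b$ lies on an axis. In case (4.4), $p_i>b_i$ for $i=1,2$, and $b$ is the point where $p+\mathbb R_+\nabla\varphi(p)$ leaves the quadrant. This determines $b$, and then $\ell$. ∎

*Proof of Theorem 4.1.* Let $T(p_1,p_2)=(p_2,p_1)$. The functions $f$ and $g$ will come from $\varphi$ and $\varphi\circ T$, where $\varphi$ consists of two smooth pieces. One piece is explicit. The other is obtained by solving the first-order equation that expresses (4.1).

**Step 1: the explicit piece.** Fix $\alpha\in(0,\pi/4)$, and put $a=\sin\alpha$ and $\kappa=\cos\alpha-\sin\alpha$. For $t$ near $0$, let $E(t)$ be the unit vector with positive coordinates such that
$$E_2(t)-E_1(t)=\kappa(1-t).\tag{4.5}$$
Thus $E(0)=(\sin\alpha,\cos\alpha)$. Put $\Gamma(t)=tE(t)$, and define a smooth function $\psi$ near the origin by
$$\psi\big(tE(t)+yE(t)^\perp\big)=-t+\tfrac12t^2+Ky^2.$$
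Differentiating in $t$ and $y$ at $y=0$ gives
$$\nabla\psi(\Gamma(t))=-(1-t)E(t).\tag{4.6}$$
In the basis $E(0),E(0)^\perp$, the Hessian of $\psi$ at $0$ has first diagonal entry $1$. It depends on $K$ only through a term $2K$ in the second diagonal entry. Fix $K$ so large that it is positive definite.

Let $n=-\nabla\psi/\|\nabla\psi\|$. The relation $q=(s,0)+t\,n(q)$ defines smooth coordinates $(s,t)$ near the origin. Write $q=q(s,t)$, and set
$$c(s,t)=n_1(q),\qquad L(s,t)=\|\nabla\psi(q)\|-t.$$
Then $-\nabla\psi(q)=(L+t)n$ and $\|q\|^2=s^2+t^2+2stc$. By (4.6),
$$q(0,t)=\Gamma(t),\qquad c(0,t)=E_1(t),\qquad L(0,t)=1-2t.$$

In view of (4.4), we look for a second function whose gradient at $p(s,t)$ is $-\xi(s,t)$, where
$$p=(s,0)+\delta e,\qquad\xi=(L+\delta)e,\qquad\|e\|=1,\qquad\|p\|=\|q\|.\tag{4.7}$$
Put $u=\xi_1-\delta L_s$. Here and below, the subscripts $s,t,u$ denote partial derivatives. The last condition in (4.7) reads
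$$\delta^2+2s\delta\,\frac{u+\delta L_s}{L+\delta}=t^2+2stc.\tag{4.8}$$
Moreover,
$$\langle\xi,\mathrm dp\rangle=u\,\mathrm ds-L_t\delta\,\mathrm dt+\mathrm d\big(L\delta+\tfrac12\delta^2\big),$$
so this form is closed exactly when
$$u_t=(-L_t\delta)_s.\tag{4.9}$$
The function $\psi$ provides the solution $\delta=t$, $u=\bar u:=(L+t)c-tL_s$ of (4.8) and (4.9), with $\bar u(0,0)=\sin\alpha$. We construct another solution, for $s,t\ge0$, with $u$ close to $\cos\alpha$.

**Step 2: a second solution.** Fix a compact interval $I\subset(a,1)$ with $\cos\alpha$ in its interior, and put $r=s+t$. For $s,t\ge0$, small $r>0$ and $u\in I$, equation (4.8) has a solution
$$\delta=D(s,t,u)=D^0(s,t,u)+r^2D^1(r,s/r,u),$$
where
$$D^0=\sqrt{(t+as)^2+(u^2-a^2)s^2}-us$$
and $D^1$ is smooth on a set $[0,r_0]\times[0,1]\times I$. To see this, substitute $s=r\omega$, $t=r(1-\omega)$, $\delta=r\beta$ in (4.8), and divide by $r^2$. The resulting equation is smooth at $r=0$. There it has the root $\beta=D^0(\omega,1-\omega,u)$, with $\beta$-derivative $2(\beta+\omega u)>0$, so the implicit function theorem applies.

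By local uniqueness, $D(0,t,u)=t$ and $D(s,0,u)=0$. A direct computation gives
$$a\le D^0_t\le1.\tag{4.10}$$
In particular, $D>0$ when $t>0$ and $r$ is small.

Set $H=-L_tD$. Since $L_t(0,0)=-2$, we have $H=2D^0+r^2H^1(r,s/r,u)$ with $H^1$ smooth. Each differentiation in $s$ or $t$ costs one power of $r$. Furthermore, $D^0$ is convex in $s$, and $D(0,t,u)$ does not depend on $u$. Therefore
$$|D_s|+|H_s|+|H_{su}|\le C,\qquad|D_u|+|H_u|+|H_{uu}|\le Cs,\qquad-C\le H_{ss}\le C/r.\tag{4.11}$$

Let $N\ge2$ be a constant to be fixed in Step 4, and let $R>0$ be small depending on $N$. From now on, $C$ and the constants in $O(\cdot)$ are independent of $N$ and $R$. Terms $o(1)$ tend to zero uniformly as $R\to0$ with $N$ fixed. We solve
$$u_t=H_s+H_uu_s,\qquad u(s,R)=\bar u(0,R)+\kappa(1-R)^2-Ns\quad(0\le s\le2R)\tag{4.12}$$
by characteristics, with $t$ decreasing from $R$ to $0$. With a dot for $\mathrm d/\mathrm dt$ and $z=-u_s$, the characteristic equations are
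$$\dot s=-H_u,\qquad\dot u=H_s,\qquad-\dot z=H_{ss}-2H_{su}z+H_{uu}z^2,\qquad z|_{t=R}=N.$$
By (4.11), $s$ stays within a factor $e^{\pm CR}$ of its initial value $s_0$, and $u=\cos\alpha+o(1)$ stays in $I$. Also $\frac12\le\dot r\le2$ and $r\le3R$.

As long as $|z|\le r^{-1/2}$, (4.11) gives $-Cr^{-1/2}\le-\dot z\le C/r$. Integration yields
$$N-C\sqrt R\le z\le N+C\log(3R/r).$$
Since $\sqrt\theta\log(1/\theta)\le1$ on $(0,1]$, it follows that, for small $R$,
$$z\ge N-1\qquad\text{and}\qquad rz^2\le3R(N+C)^2<1.\tag{4.13}$$
Thus the bound $|z|\le r^{-1/2}$ is never reached, and (4.13) persists as long as $r>0$. The Jacobian $j=\partial s/\partial s_0$ satisfies $\dot j=(H_{uu}z-H_{su})j$, so it stays positive and the characteristics do not cross.

We obtain a smooth solution $u$ of (4.12) on $\Omega=[0,R]^2\setminus\{(0,0)\}$. It satisfies $|u_s|\le r^{-1/2}$ and $u_t=H_s-H_uz=O(1)$, so it extends continuously to the origin. Define
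$$\delta=D(s,t,u),\qquad e_1=\frac{u+\delta L_s}{L+\delta},\qquad e_2=\sqrt{1-e_1^2},$$
and define $p$ and $\xi$ by (4.7). Then (4.8) and (4.9) hold, $p$ and $\xi$ are continuous on $[0,R]^2$, and $\xi=(\cos\alpha,\sin\alpha)+o(1)$.

**Step 3: the two solutions are mirror images along $s=0$.** On this line, $\delta=t$ and $L+\delta=1-t$. Differentiating (4.8) in $s$ at $s=0$, $t>0$, gives
$$\delta_s=c-\frac{u+tL_s}{1-t}=-\frac{u-\bar u}{1-t}.$$
By (4.9), $u_t=-tL_{st}+2\delta_s$ and $\bar u_t=-tL_{st}$ there. Hence
$$(u-\bar u)_t=-\frac{2(u-\bar u)}{1-t}.$$
The datum in (4.12) now gives $u-\bar u=\kappa(1-t)^2$. By (4.5), $e_1=E_1+\kappa(1-t)=E_2$. Consequently,
$$p(0,t)=T\Gamma(t),\qquad\xi(0,t)=(1-t)TE(t).\tag{4.14}$$

**Step 4: convexity and gluing.** Put $\lambda=L+\delta$ and consider on $\Omega$ the quadratic form
$$Q=-\langle\mathrm d\xi,\mathrm dp\rangle=-\mathrm d\xi_1\,\mathrm ds-\mathrm d\lambda\,\mathrm d\delta-\lambda\delta\|\mathrm de\|^2.$$
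By (4.11) and (4.13),
$$\delta_s=O(1),\qquad\delta_t=D^0_t+o(1),\qquad(\xi_1)_s=-z+O(1),\qquad(\xi_1)_t=O(1).$$
The coefficients of $\lambda\delta\|\mathrm de\|^2$ are $O(rz^2)=o(1)$. Since $L_t=-2+o(1)$, we obtain
$$Q=(z+O(1))\,\mathrm ds^2+O(1)\,\mathrm ds\,\mathrm dt+\big((2-D^0_t)D^0_t+o(1)\big)\,\mathrm dt^2.$$
Here $z\ge N-1$, and $(2-D^0_t)D^0_t\ge a$ by (4.10). Fix $N$ so large that $Q$ is positive definite on $\Omega$ for all small $R$. In particular, $\mathrm dp$ is invertible.

For $0\le\varrho\le R$, consider the quarter circle of radius $\varrho$ in $Y_R$. Let $A$ be the union of its arcs from $(\varrho,0)$ to $\Gamma(\varrho)$, and let $Z$ be the union of its arcs from $(\varrho,0)$ to $T\Gamma(\varrho)$. Then $Y_R=Z\cup TA$, and these two sets meet along $T\Gamma$. On $A$ we have $s,t\ge0$, hence also $s,t\le\|q\|\le R$.

The map $p\circ q^{-1}$ immerses each nondegenerate arc of $A$ into the quarter circle of the same radius. It fixes $(\varrho,0)$ and sends $\Gamma(\varrho)$ to $T\Gamma(\varrho)$. It is therefore a homeomorphism from $A$ onto $Z$, and a diffeomorphism away from the origin.

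By (4.9), there is a function $\chi$ on the simply connected set $Z\setminus\{0\}$ with $\nabla\chi(p)=-\xi$. Its Hessian is positive definite, because $Q$ is. Both $\chi$ and $\nabla\chi$ extend continuously to $0$, and we normalize $\chi(0)=0$. By (4.6) and (4.14), $\chi$ and $\psi\circ T$ have the same gradients along $T\Gamma$, and hence the same values. Thus
$$\varphi=\chi\ \text{ on }Z,\qquad\varphi=\psi\circ T\ \text{ on }TA$$
defines a $C^1$ function on $Y_R$ with
$$\varphi(0)=0,\qquad\nabla\varphi=-(\cos\alpha,\sin\alpha)+o(1).\tag{4.15}$$
The curve $T\Gamma$ is analytic and is not contained in a line, so every segment meets it in finitely many points. Off this curve the Hessian of $\varphi$ is positive definite. Hence $\varphi$ is convex.

**Step 5: equality of the proximal distances.** For small $R$, Proposition 4.1 applies to $\varphi$ and to $\varphi\circ T$. Let $f$ and $g$ be the resulting functions on $X_R$. Then $f=\chi$ on $Z$ and $g=\psi$ on $A$. The map $T$ extends to an isometry of $X_R$ that fixes $x_0$ and exchanges $f$ and $g$.

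Let $x=(b,\ell)$. Equality (4.1) is clear if $\ell\ge2$, or if both proximal points lie in $Y_R$ and have norm $R$. In the remaining case, (4.3) or (4.4) holds for one of the two functions at a point of norm less than $R$. Then $b$ lies on an axis, which by symmetry we may assume is the horizontal one.

Condition (4.3) is the same for both functions, since
$$\|\nabla\chi(s,0)\|=L(s,0)=\|\nabla\psi(s,0)\|.$$
If it holds, both proximal points equal $b$.

Suppose that (4.4) holds for $f$. If $\operatorname{prox}_f(x)$ were in $TA\setminus Z$, it would equal $Tq(s,t)$ with $s,t>0$. The uniqueness in Proposition 4.1 would then give $b=(0,s)$, which is not on the horizontal axis. Therefore $\operatorname{prox}_f(x)=p(s,t)$ with $q(s,t)\in A$ and $t>0$. The same uniqueness gives $x=((s,0),L(s,t))$. By the definition of $L$, the point $q(s,t)$ satisfies (4.4) for $g$ and this $x$. Hence $\operatorname{prox}_g(x)=q(s,t)$, and the two proximal points have the same norm by (4.7).

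If (4.4) holds for $g$, use the same argument with $(p,Z)$ and $(q,A)$ interchanged. This proves (4.1).

**Step 6: the size of the error.** By (4.15),
$$\min f=\min g=-(1+o(1))R,\qquad(\varphi\circ T-\varphi)(R,0)=(\kappa+o(1))R.$$
By symmetry, $\sup(g-f)=\sup(f-g)$. Choose $\alpha$ with $\kappa>1-\varepsilon$, and then choose $R$ small. Finally, dividing distances by $R$ and functions by $R^2$ leaves the proximal mappings unchanged. Thus the single space $X=X_1$ serves for every $\varepsilon$. ∎

The space $X_1$ shows where compactness is needed in Theorem 3.2(a). For every $s\in(0,1)$, the squared distance to a point above $(s,0)$ has a corner at $(s,0)$ along the horizontal axis, so the supremum in (3.3) is not $o(t)$. This space is not separable. We do not know whether a separable geodesically complete example exists, or whether the Lipschitz assumption in Theorem 3.2(a) can be removed.
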